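# When Is a Rawlsian Distribution More Equal than a Utilitarian One?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper compares the inequality of the utilitarian and Rawlsian distributions in Hooker's model of distributive justice. We assume productivity functions $c_ix^p$ and a utility function $x^q$, with $0<p,q<1$. The Rawlsian criterion can take resources from the middle of a population and give them to both ends, and we determine exactly when it is nonetheless sure to reduce inequality of resources. The poorest fraction $\beta<1$ receives at least its utilitarian share in every population if and only if $\beta\le 1-p$. The Gini coefficient never rises if and only if $p\le 1/2$, and the Atkinson index never rises if and only if its aversion parameter is at least $p$. These are cases of a single criterion that does not involve $q$. For $1/2<p\le q$ we find the exact worst-case increase in the Gini coefficient, which tends to 1 as $p\to1$. Finally, if output is shared by the same rule under both criteria, the Rawlsian utilities are Lorenz dominant in every population if and only if $p+q\le1$.

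## 1 Introduction

A government or firm that adopts the difference principle of Rawls [1971] accepts some loss of total utility, and it presumably expects less inequality in return. Yet the principle protects only the least advantaged. It does not say who is to pay for that protection. If the bill goes to the middle class, inequality may increase.

Hooker [2010] provides a model in which this issue can be settled. A budget is invested in recipients of different productivity, and the utility they create is shared in proportion to the utility of their allotments. Hooker derives the utilitarian distribution in closed form, along with necessary conditions for a Rawlsian distribution to be completely egalitarian. From optimality conditions and examples, he concludes that the Rawlsian criterion is the more egalitarian of the two.

We ask when this conclusion holds for *every* population. That is, which inequality indices always rate the Rawlsian distribution as at least as equal as the utilitarian one? We answer the question, for Hooker's power functions, over a family that includes the Atkinson indices, the generalized Gini indices, and the individual points of the Lorenz curve. We also show that the conclusion can fail almost completely. For suitable exponents, a population can have a utilitarian Gini coefficient near 0 and a Rawlsian Gini coefficient near 1.

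Doubts about the egalitarian character of maximin are not new. Rae [1975] objected that it can endorse changes that increase inequality while reducing the total, and Ball [1986] examines the egalitarian claims of the two theories. In economics, Arrow [1971] asks when utilitarian spending favors the more able, and Sheshinski and Weiss [1979] study inequality among children under additive and maximin parental objectives. Cremer et al. [2008] show that nonconvexities in optimal taxation can favor concentrating educational resources. A nonconvexity is also at work here, but it comes from Hooker's sharing rule.

In some settings, such as the core of a convex game, one allocation Lorenz dominates all others [Dutta and Ray, 1989]. For more general feasible sets, the optimization literature studies allocations that are undominated in Lorenz-type orders [Goel et al., 2009, Eichfelder et al., 2026] and bounds the total utility lost to fairness [Bertsimas et al., 2011, Cao et al., 2023]. We know of no earlier result that determines which of the two optima in Hooker's model is the more unequal, or by how much.

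## 2 Overview of the Model

A *population* consists of $n$ recipients with productivity coefficients $c_i\ge0$, not all zero. Recipient $i$ creates utility $c_ix_i^p$ from an allotment $x_i\ge0$, and enjoys a share of total utility proportional to $x_i^q$. We assume throughout that $0<p<1$ and $0<q\le1$, and we set
$$s=\frac1{1-p},\qquad r=\frac qp .$$
We write $\langle \xi\rangle$ for the average of $\xi_1,\dots,\xi_n$. Products and powers of vectors are taken componentwise. Because the model is homogeneous, we may choose units so that the budget constraint is $\langle x\rangle=1$. Recipient $i$ then enjoys utility
$$y_i(x)=x_i^q\,\frac{U(x)}{B(x)},\qquad\text{where } U(x)=\langle cx^p\rangle,\quad B(x)=\langle x^q\rangle . \tag{1}$$

The utilitarian distribution $x^*$ maximizes $U$. As Hooker shows,
$$x_i^*=\frac{c_i^s}{\langle c^s\rangle},\qquad U^*=U(x^*)=\langle c^s\rangle^{1/s}. \tag{2}$$
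We call $x$ *Rawlsian* if it maximizes $\min_i y_i(x)$. Such distributions exist by compactness, and they include Hooker's lexmax distributions. Our bounds and counterexamples hold for every Rawlsian distribution of the population concerned, so they apply to the lexmax criterion as well.

We next specify how inequality is measured. Let $\xi$ be a nonzero vector with $0\le\xi_1\le\dots\le\xi_n$. Its Lorenz curve $L_\xi(\beta)$ is the share held by the poorest fraction $\beta$, interpolated linearly between multiples of $1/n$. We say that $\xi$ *Lorenz dominates* $\eta$ if $L_\xi\ge L_\eta$ everywhere. We will use the familiar single-crossing test: if $\xi$ and $\eta$ are nondecreasing with the same mean, and $\{i:\xi_i<\eta_i\}$ is a final segment of $1,\dots,n$, then $\xi$ Lorenz dominates $\eta$. Indeed, the partial sums of $\xi-\eta$ first rise and then fall to zero.

Our indices are of the form studied by Ebert [1988]. Fix $\theta\le1$ and a continuous, convex, nondecreasing function $\phi$ on $[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$. Note that $\phi(a)\le a$. Put $a_i=(n-i+1)/n$ and $w_i=\phi(a_i)-\phi(a_{i+1})$, and define
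$$W(\xi)=\Big(\sum_{i=1}^n w_i\xi_i^\theta\Big)^{1/\theta},\qquad I(\xi)=1-\frac{W(\xi)}{\langle\xi\rangle}. \tag{3}$$
As usual, $W$ is the weighted geometric mean if $\theta=0$, and $W=0$ if $\theta\le0$ and $\xi_1=0$. When $\theta=1$ we require $\phi'(0)=0$. This is only a normalization. If $\phi'(0)=\kappa<1$, replacing $\phi(a)$ with $(\phi(a)-\kappa a)/(1-\kappa)$ divides $I$ by $1-\kappa$, and if $\kappa=1$ the index vanishes identically.

The principal cases are as follows.

| Index | $\theta$ | $\phi(a)$ |
|---|---|---|
| Gini coefficient $G$ | $1$ | $a^2$ |
| S-Gini index, $\nu>1$ [Donaldson and Weymark, 1980] | $1$ | $a^\nu$ |
| Atkinson index, $\varepsilon>0$ [Atkinson, 1970] | $1-\varepsilon$ | $a$ |
| $1-L_\xi(\beta)/\beta$, for $0<\beta<1$ | $1$ | $\max\{0,\,1-(1-a)/\beta\}$ |

## 3 Gainers and Losers in a Rawlsian Distribution

From now on $x$ denotes a Rawlsian distribution, with $U=U(x)$ and $B=B(x)$. Let $t=\min_i x_i$, and say that recipient $i$ is *on the floor* if $x_i=t$. The optimal value is $F=t^qU/B$. Since an equal distribution is feasible and $\langle y(x)\rangle=U$,
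$$0<\langle c\rangle\le F\le U\le U^*. \tag{4}$$
In particular, $0<t\le1$. We define
$$z_i=\frac{x_i}{t},\qquad m_i=\frac{c_ix_i^{p-1}}{U},\qquad P=\frac{U^*}{U},\qquad \rho=\frac{rF}{tU}.$$
Thus $m_i$ is a normalized marginal productivity, and $P\ge1$ measures the loss of efficiency. The definitions and (2) give
$$\langle xm\rangle=1,\qquad x_im_i^s=\frac{c_i^s}{U^s}=P^sx_i^*. \tag{5}$$

The following lemma recasts Hooker's exchange argument and optimality conditions in terms of the floor.

**Lemma 1** *The recipients can be indexed so that $c$ and $x$ are both nondecreasing. Furthermore,*
$$m_i\le1+\rho z_i^{q-1},\quad\text{with equality if } z_i>1. \tag{6}$$

*Proof.* If $c_i<c_j$ and $x_i>x_j$, exchanging the two allotments increases $U$ without changing $t$ or $B$, contrary to optimality. This proves the first claim.

For $\zeta\in[1,\infty)^n$, let
$$\Phi(\zeta)=\frac{\langle c\zeta^p\rangle}{\langle\zeta\rangle^p\langle\zeta^q\rangle}.$$
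The smallest utility under the distribution $\zeta/\langle\zeta\rangle$ is $(\min_i\zeta_i)^q\,\Phi(\zeta)$. Hence $\Phi(\zeta)\le F=\Phi(z)$, and $z$ maximizes $\Phi$ on $[1,\infty)^n$. At $z$ we have
$$\frac{\partial\log\Phi}{\partial\zeta_i}=\frac1n\left(\frac{pc_iz_i^{p-1}}{\langle cz^p\rangle}-\frac p{\langle z\rangle}-\frac{qz_i^{q-1}}{\langle z^q\rangle}\right)=\frac{pt}{n}\left(m_i-1-\rho z_i^{q-1}\right).$$
This must be nonpositive, and it must vanish if $z_i>1$. ∎

We use this indexing henceforth. It also makes $x^*$ nondecreasing.

**Theorem 1**

*(a) We have $x_1\ge x_1^*$, and the recipients with $x_i<x_i^*$ form an interval of $1,\dots,n$, possibly empty.*

*(b) If $q<1$ and $t<x_i<x_j$, then $x_j/x_i>x_j^*/x_i^*$.*

*(c) If $q=1$, then $x$ Lorenz dominates $x^*$.*

*Proof.* By (5), $x_i<x_i^*$ if and only if $m_i>P$. On the floor, $m_i$ is proportional to $c_i$ and so is nondecreasing. Above the floor, (6) shows that $m_i$ is nonincreasing and greater than 1. Thus $\{i:m_i>P\}$ is an interval. If $m_1>1$, then every $m_i>1$, which contradicts $\langle xm\rangle=1$. So $m_1\le1\le P$, and (a) follows.

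In case (b), (6) gives $m_j<m_i$, and the claim follows from (5). If $q=1$, (6) shows that the entire sequence $m$ is nondecreasing, and the single-crossing test gives (c). ∎

When utility is strictly concave, the Rawlsian criterion therefore widens every relative gap above the floor. The reason lies in the sharing rule. An additional unit of resources increases a recipient's claim on output by $qx_i^{q-1}$, which is least for the rich. The worst off thus prefer to invest in someone who is already wealthy, other things being equal.

This effect can reverse the Gini comparison with only three recipients. Let $c=(0,1,1)$ and $q=1/4$, so that $G(x^*)=1/3$ for all $p<1$. In the limiting case $p=1$, the exchange argument lets us take $1=z_1\le z_2\le z_3$, and the objective is proportional to
$$\frac{z_2+z_3}{(1+z_2+z_3)(1+z_2^{q}+z_3^{q})}.$$
For fixed $z_2+z_3$, strict concavity forces $z_2=1$. The elasticity of the objective with respect to $z_3\in[1,4]$ is then
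$$\frac{z_3}{(1+z_3)(2+z_3)}-\frac{z_3^{1/4}}{4(2+z_3^{1/4})}\ \ge\ \frac2{15}-\frac18>0.$$
Every optimum therefore has $z_3>4$ and $G(x)=2(z_3-1)/(3z_3+6)>1/3$. Since $\min_iy_i$ is jointly continuous in the distribution and $p$, and the feasible set is compact, $G(x)>G(x^*)$ for all $p$ sufficiently close to 1.

## 4 A Three-Class Society

To show that our bounds are sharp, we need populations whose Rawlsian distributions are known. The problem is nonconvex, so it is not enough to exhibit a solution of (6). We rely instead on a test that forces recipients onto the floor. Let $\Lambda=2^s$ if $1/2\le p\le q$, and let $\Lambda=sr$ otherwise.

**Lemma 2** *If recipient $i$ is above the floor, then $c_i^s\ge\Lambda F^s$.*

*Proof.* By (6) and Bernoulli's inequality, $m_i^s\ge s\rho z_i^{q-1}$. So (4) and (5) give
$$c_i^s=U^stz_im_i^s\ge U^ss\rho t z_i^q\ge srFU^{s-1}\ge srF^s.$$
If $1/2\le p\le q$, then $r\ge1$, and
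$$c_i=Ut^{1-p}\left(z_i^{1-p}+\rho z_i^{q-p}\right)\ge F\left(t^{1-p}+t^{-p}\right)\ge2Ft^{1/2-p}\ge2F. \qquad ∎$$

Given $0<a\le1$ and $K>0$, we define a *three-class society* of size $n$. Recipient $n$ has coefficient $(Kn)^{1-p}$. A middle class of $\lfloor a(n-1)\rfloor$ recipients have coefficient $1/a$, and the rest have coefficient 0. Let $D=K+a^{1-s}$. As $n\to\infty$, (2) gives
$$U^*\to D^{1/s},\qquad \frac{x_n^*}{n}\to\frac KD,\qquad x_i^*\to\frac{a^{-s}}{D}\ \text{ in the middle class}. \tag{7}$$

**Lemma 3** *Suppose $q<1$ and $a^{-s}<\Lambda(1+K)$. For large $n$, every Rawlsian distribution in the three-class society puts recipients $1,\dots,n-1$ on the floor. As $n\to\infty$,*
$$U\to(1+K)^{1/s},\qquad \frac{x_n}{n}\to\frac K{1+K},\qquad t\to\frac1{1+K}. \tag{8}$$
*For every index (3) with $\theta>0$,*
$$W(x)\to\frac1{1+K},\qquad W(x^*)\to\frac{\phi(a)^{1/\theta}a^{-s}}{D}. \tag{9}$$

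*Proof.* Consider the distribution that gives a fraction $\lambda$ of the budget to recipient $n$ and divides the rest equally. Its value of $U$ converges, uniformly in $\lambda\in[0,1]$, to
$$\psi(\lambda)=K^{1-p}\lambda^p+(1-\lambda)^p.$$
This function is strictly concave and has maximum $(1+K)^{1/s}$ at $\lambda_0=K/(1+K)$.

When $\lambda=\lambda_0$, recipient $n$ contributes $\lambda_0^qn^{q-1}\to0$ to $B$. So $B\to(1-\lambda_0)^q$, and the smallest utility tends to $\psi(\lambda_0)$. It follows that $\liminf F^s\ge1+K$.

Lemma 2 now puts recipients $1,\dots,n-1$ on the floor for large $n$. A Rawlsian distribution therefore has the form just considered, and its $\lambda$ satisfies
$$\psi(\lambda)+o(1)=U\ge F\ge\psi(\lambda_0)-o(1).$$
Hence $\lambda\to\lambda_0$, which proves (8).

Under either distribution, recipient $n$ contributes at most $\phi(1/n)n^\theta$ to $W^\theta$. This tends to zero, because $\phi(1/n)\le1/n$, and $\phi'(0)=0$ if $\theta=1$. The total weight of the middle class tends to $\phi(a)$. So (9) follows from (7) and (8). ∎

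Since $D>1+K$ when $a<1$, the top recipient gains from the Rawlsian criterion. So does the lowest class, and the middle class pays for both.

## 5 Conditions for Greater Equality

We now show that the three-class society is the worst case. The key is that, although $m$ can rise and then fall, a rescaled version of it is monotone.

**Lemma 4** *Let $g_i=1+z_i(m_i-1)$. Then $g$ is nonnegative and nondecreasing, and $\langle g\rangle=1$. For all $\sigma\ge1$ and $\theta\le1$,*
$$z_i^\theta\,(m_i^\sigma-1)\le g_i^\sigma-1. \tag{10}$$

*Proof.* On the floor, $g_i=m_i$ is nondecreasing and lies in $[0,1+\rho]$. Above the floor, $g_i=1+\rho z_i^q$ by (6). So $g$ is nonnegative and nondecreasing. Also $\langle g\rangle=1+(\langle xm\rangle-\langle x\rangle)/t=1$.

On the floor, (10) is an equation. Above it, $m_i=(1-1/z_i)+g_i/z_i$ is a convex combination of 1 and $g_i$, so that $0\le m_i^\sigma-1\le(g_i^\sigma-1)/z_i$. Since $z_i^\theta\le z_i$, we obtain (10). ∎

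We also need a discrete form of a standard inequality between Lorentz norms [see Stein and Weiss, 1971, Ch. V]. We include the short proof.

**Lemma 5** *If $0=h_0\le h_1\le\dots\le h_n$ and $\sigma\ge1$, then*
$$\sum_{k=1}^n\left(h_k^\sigma-h_{k-1}^\sigma\right)a_k^\sigma\le\langle h\rangle^\sigma .$$

*Proof.* The left side equals $\sum_i(a_i^\sigma-a_{i+1}^\sigma)h_i^\sigma$, which is the $\sigma$th power of a weighted $\ell_\sigma$ norm of $h$. The indicator vector of $\{k,\dots,n\}$ has norm $a_k$, and $h$ is the combination of these vectors with coefficients $h_k-h_{k-1}\ge0$. By the triangle inequality, the norm of $h$ is at most $\sum_k(h_k-h_{k-1})a_k=\langle h\rangle$. ∎

For an index (3), define $\Gamma\in[1,\infty]$ by
$$\Gamma=\begin{cases}1&\text{if }\theta\le1-p,\\[4pt] \displaystyle\sup_{0<a\le1}\ \phi(a)^{1/\theta}a^{-s}&\text{if }\theta>1-p.\end{cases}$$

**Theorem 2** *Fix $0<p,q<1$ and an index of the form (3). Every Rawlsian distribution satisfies*
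$$P^s\,W(x^*)\le\Gamma\,W(x), \tag{11}$$
*and the supremum of $W(x^*)/W(x)$ over all populations is exactly $\Gamma$. Consequently, $I(x)\le I(x^*)$ in every population if and only if*
$$\theta\le1-p\qquad\text{or}\qquad\phi(a)\le a^{\theta/(1-p)}\ \text{ for all }a\in(0,1]. \tag{12}$$

*Proof.* In proving (11) we may assume that $\Gamma$ is finite. If $\theta\le0$ we may also assume that every $c_i>0$, since otherwise $W(x^*)=0$.

Let $\sigma=\max\{1,s\theta\}$ and $A=\Gamma^{\sigma/s}\ge1$. In both cases of the definition of $\Gamma$, we have $\phi(a)\le Aa^\sigma$. Set $g_0=0$. Summation by parts and Lemma 5 give
$$\sum_iw_ig_i^\sigma=\sum_k\left(g_k^\sigma-g_{k-1}^\sigma\right)\phi(a_k)\le A\langle g\rangle^\sigma=A.$$
Let $Z=\sum_iw_iz_i^\theta$. Since $\sum_iw_i=1$, (10) implies
$$\sum_iw_iz_i^\theta m_i^\sigma\le Z+A-1\le AZ. \tag{13}$$
The last step holds because either $A=1$, or else $\theta>0$ and $Z\ge1$.

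Let $M_\tau$ be the power mean of order $\tau$ of $m$, with weights $w_iz_i^\theta/Z$. Then (13) says that $M_\sigma^s\le\Gamma$. Because $x$ and $x^*$ are both nondecreasing, (5) gives
$$\frac{P^sW(x^*)}{W(x)}=M_{s\theta}^s\le M_\sigma^s\le\Gamma,$$
where we use the monotonicity of power means in their order. This proves (11). Since $P\ge1$, the supremum is at most $\Gamma$.

If all coefficients are equal, (4) forces $U=U^*$ and hence $x=x^*$, so the supremum is at least 1. If $\theta>1-p$, fix $a$ and take any $K$ large enough for Lemma 3 to apply. By (9),
$$\frac{W(x^*)}{W(x)}\to\phi(a)^{1/\theta}a^{-s}\,\frac{1+K}{K+a^{1-s}}\qquad\text{as }n\to\infty.$$
Letting $K\to\infty$ and then varying $a$ shows that the supremum is at least $\Gamma$. Finally, (12) is the statement that $\Gamma=1$. ∎

**Corollary 1** *Fix $0<p,q<1$.*

*(a) For $0<\beta<1$, we have $L_x(\beta)\ge L_{x^*}(\beta)$ in every population if and only if $\beta\le1-p$.*

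*(b) We have $G(x)\le G(x^*)$ in every population if and only if $p\le1/2$. For the S-Gini index the corresponding condition is $\nu\ge1/(1-p)$.*

*(c) The Atkinson index of $x$ is at most that of $x^*$ in every population if and only if $\varepsilon\ge p$.*

*Proof.* Apply (12) to the table in Section 2. For (a), the line $1-(1-a)/\beta$ meets the convex function $a^s$ at $a=1$. It lies below that function on $(0,1]$ exactly when its slope $1/\beta$ is at least $s$. For (b), the condition is $a^\nu\le a^s$, with $\nu=2$ for the Gini coefficient. For (c), each alternative in (12) reduces to $1-\varepsilon\le1-p$. ∎

Condition (12) has a simple interpretation when $\theta>0$. Suppose a fraction $a$ of the population shares the entire budget equally. An index always ranks the Rawlsian distribution as at least as equal precisely when it rates every such arrangement at $1-a^{p/(1-p)}$ or more. In other words, it must be sufficiently sensitive to exclusion at the bottom.

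The condition does not involve $q$. Yet Theorem 1(c) shows that no condition is needed when $q=1$. Thus any exponent $q<1$, however close to 1, reduces the guarantee from the whole Lorenz curve to its portion over $[0,1-p]$.

## 6 Size of the Reversal

We next determine how far the Gini coefficient can rise. We treat the case $p\le q$, which Hooker argues is the usual one. For $p>1/2$, so that $s>2$, let
$$f(b)=\frac{s-2}{(s-1)b}-\frac{s-2}{s-2+b^{s-1}},\qquad\gamma(p)=\max_{b\ge1}f(b).$$
Here $f(1)=0$, and $f(b)\to0$ as $b\to\infty$. Bernoulli's inequality gives $f(b)>0$ for $b>1$. The maximum is therefore positive and is attained at some $b>1$ with $f'(b)=0$, which means that
$$s-2+b^{s-1}=(s-1)b^{s/2}. \tag{14}$$

**Theorem 3** *Fix $1/2<p\le q<1$. The supremum of $G(x)-G(x^*)$ over all populations is $\gamma(p)$. Moreover, $G(x)>G(x^*)$ only if $G(x^*)>(1-p)/p$, and this threshold cannot be raised.*

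*Proof.* We begin with the upper bound. Define $h_i\ge0$ by $h_i^s=1+z_i(m_i^s-1)$. Then (5) becomes
$$P^sx_i^*=x_i-t+th_i^s. \tag{15}$$
By (10) with $\theta=1$ and $\sigma=s$, we have $h_i\le g_i$, so that $\langle h\rangle\le1$.

We claim that $h$ is nondecreasing. On the floor, $h_i=m_i$ is nondecreasing and at most $1+\rho$. Above the floor, $h_i^s$ is the value at $\zeta=z_i$ of $1+\zeta(\mu^s-1)$, where $\mu=1+\rho\zeta^{q-1}$. This function equals $(1+\rho)^s$ at $\zeta=1$. Since $s(1-q)\le1$, its derivative is
$$\mu^s-1-s(1-q)\mu^{s-1}(\mu-1)\ \ge\ \mu^{s-1}-1>0,$$
and the claim follows.

Take $\theta=1$ and $\phi(a)=a^2$ in (3), and let $\omega=W(x^*)=1-G(x^*)>0$. Define
$$\ell(\xi)=\sum_i\Big(w_i-\frac\omega n\Big)\xi_i,\qquad J=\max_{0<a\le1}a^{1-s}(a-\omega).$$
Note that $J\ge1-\omega\ge0$. With $h_0=0$, summation by parts and Lemma 5 give
$$\ell(h^s)=\sum_k\left(h_k^s-h_{k-1}^s\right)\left(a_k^2-\omega a_k\right)\le J\langle h\rangle^s\le J.$$
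Now apply $\ell$ to (15). Since $\ell(x^*)=0$ and $t\le W(x)$,
$$0\le W(x)-\omega+t(J-1+\omega)\le W(x)(J+\omega)-\omega. \tag{16}$$

The function $a^{1-s}(a-\omega)$ increases up to $a=(s-1)\omega/(s-2)$ and decreases thereafter. There are two cases.

If $\omega\ge(s-2)/(s-1)$, which is to say $G(x^*)\le(1-p)/p$, then $J=1-\omega$. In this case (16) gives $G(x)\le G(x^*)$.

Otherwise $\omega=(s-2)/((s-1)b)$ for some $b>1$. The maximum $J$ occurs at $a=1/b$ and equals $\omega b^{s-1}/(s-2)$. Now (16) gives $W(x)\ge(s-2)/(s-2+b^{s-1})$, and so
$$G(x)-G(x^*)=\omega-W(x)\le f(b)\le\gamma(p).$$

For sharpness, fix $b>1$ and take the three-class society with $a=1/b$ and $K=b^{s-1}/(s-2)$. Lemma 3 applies provided that
$$b^s<2^s(1+K). \tag{17}$$
In that event (9) gives
$$W(x^*)\to\frac{s-2}{(s-1)b},\qquad W(x)\to\frac{s-2}{s-2+b^{s-1}},$$
so that $G(x)-G(x^*)\to f(b)>0$. Condition (17) clearly holds for $b\le2$. Letting $b\to1$ shows that the threshold $(1-p)/p$ cannot be raised.

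It remains to verify (17) when $b$ maximizes $f$. By (14), $1+K=(s-1)b^{s/2}/(s-2)$. Also by (14),
$$b^{(s-2)/2}<s-1<e^{s-2},$$
so $b<e^2$ and $b^{s/2}<e^2(s-1)$. Using $e<4\ln2$, and $e\tau\le e^\tau$ with $\tau=(s-2)\ln 2$, we obtain
$$\frac{b^s}{1+K}=\frac{(s-2)b^{s/2}}{s-1}<e^2(s-2)<4e(s-2)\ln2\le4\cdot2^{s-2}=2^s. \qquad ∎$$

For $p=3/4$, equation (14) gives $b=1+\sqrt3$ and $\gamma(p)=2/\sqrt3-1\approx0.155$. Numerically, $\gamma(2/3)\approx0.07$ and $\gamma(0.9)\approx0.46$.

Choosing $b^{s-1}=s^2$ shows that $\gamma(p)\to1$ as $p\to1$. So when returns to investment are nearly linear and $p\le q<1$, there are populations in which utilitarianism distributes resources almost equally, while the difference principle distributes them with nearly maximal inequality.

## 7 Long-Tailed Productivity Distributions

The three-class society contains one exceptional recipient. However, gains at the top do not depend on this feature. They also occur in large populations with exponential or lognormal productivities, for example.

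**Theorem 4** *Suppose $q<1$, and let the coefficients be drawn independently from a distribution on $[0,\infty)$ with unbounded support and finite $s$th moment. There are constants $C,\delta>0$ such that, with probability one, for all large $n$ every Rawlsian distribution satisfies*
$$x_i\ge(1+\delta)x_i^*\quad\text{whenever } c_i\ge C.$$
*In particular, for all large $n$ it does not Lorenz dominate $x^*$.*

*Proof.* Scale the coefficients so that their $s$th moment is 1, and let $\bar c>0$ be their expected value. All bounds below hold almost surely for large $n$, with constants that depend only on $p$, $q$ and the sampling distribution. By (4) and the strong law of large numbers,
$$\bar c/2\le F\le U\le2.$$
Let $\theta=\min\{q,1-p\}$. Corollary 1(c) gives
$$B^{1/q}\ge\langle x^\theta\rangle^{1/\theta}\ge\langle(x^*)^\theta\rangle^{1/\theta}=\frac{\langle c^{s\theta}\rangle^{1/\theta}}{\langle c^s\rangle},$$
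and the right side has a positive limit. Thus $t^q=BF/U$ is bounded away from zero, and $\rho$ is bounded away from both zero and infinity.

By (6), there is a constant $M$ with $m_i\le M$ for all $i$. Then (5) gives $x_i\ge(c_i/(2M))^s$. Every recipient with $c_i>2M$ therefore has $x_i>1$ and is above the floor. Moreover, (6) shows that $m_i\to1$ as $c_i\to\infty$, uniformly in $n$.

Choose $C_1$ so that the interval $(2M,C_1]$ has positive probability. Recipients with coefficients in this interval have $1<x_i\le(2C_1/\bar c)^s$ by (5). By (6), their values of $m_i-1$ are bounded away from zero. Now (5) gives
$$P^s=\langle xm^s\rangle=1+\big\langle x\,\big(m^s-1-s(m-1)\big)\big\rangle.$$
Every term in the last average is nonnegative, and a fixed positive fraction of the terms are bounded away from zero. Hence $P^s\ge1+2\delta$ for some constant $\delta>0$.

Choose $C$ so that $m_i^s\le(1+2\delta)/(1+\delta)$ whenever $c_i\ge C$. For these recipients, $x_i/x_i^*=P^s/m_i^s\ge1+\delta$. The most productive recipient is eventually among them, which rules out Lorenz dominance. ∎

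## 8 Distribution of Utility

We have so far compared allotments of resources. One can also compare the utilities that recipients eventually enjoy. Hooker leaves the division of output unspecified in the utilitarian model, and so we apply the sharing rule (1) to both distributions. Let $y=y(x)$ and $y^*=y(x^*)$.

**Theorem 5** *If $p+q\le1$ or $q=1$, then in every population $y$ Lorenz dominates $y^*$, and $y_n\le y_n^*$. If $p+q>1$ and $q<1$, both conclusions can fail, and $y_n/y_n^*$ can be arbitrarily large.*

*Proof.* Let $H=\langle x^qm^{sq}\rangle/B$. From (1) and (5),
$$\frac{y_i^*}{U^*}=\frac{y_i}{U}\cdot\frac{m_i^{sq}}{H}.$$
The vectors $y/U$ and $y^*/U^*$ are nondecreasing and have mean 1. Lorenz dominance therefore follows from the single-crossing test if $T=\{i:m_i^{sq}>H\}$ is a final segment.

When $q=1$ this holds because $m$ is nondecreasing. When $q\le1-p$, inequality (11) with $\theta=q$ and $\phi(a)=a$ says that $H\le1$. So $T$ contains every recipient above the floor. Since $m$ is nondecreasing on the floor, $T$ is again a final segment. In either case Lorenz dominance implies $y_n/U\le y_n^*/U^*$, and hence $y_n\le y_n^*$.

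Now suppose $q<1$ and $p+q>1$, so that $sq>1$. In a three-class society with $K$ large enough for Lemma 3 to apply, (7) and (8) give
$$\frac{y_n}{n^q}\to K^q(1+K)^{1/s},\qquad\frac{y_n^*}{n^q}\to K^qD^{1/s}a^{sq-1}.$$
The ratio of these limits tends to $a^{1-sq}$ as $K\to\infty$, and this is arbitrarily large for small $a$. As just seen, $y_n>y_n^*$ is inconsistent with Lorenz dominance. ∎

Thus when $p+q>1$ and $q<1$, the most productive recipient may have a strong selfish reason to support the difference principle, even though it reduces total utility.

## 9 Conclusion

We asked when the Rawlsian distribution in Hooker's model is more equal than the utilitarian one. With strictly concave power productivity functions and linear utility, it is always at least as equal. With strictly concave power utility, the Rawlsian criterion supports those at the bottom but widens relative differences above the floor. The recipients who lose resources form an interval in the productivity ranking, and this interval need not include the top.

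The guarantees that remain for resources depend only on the productivity exponent. The poorest fraction $1-p$ of the population never loses as a group, and no larger fraction short of the whole has this assurance. The Gini coefficient can rise exactly when $p>1/2$, and the Atkinson index exactly when $\varepsilon<p$. For eventual utilities, the boundary is $p+q=1$.

Two questions remain open. We have found the worst-case increase in the Gini coefficient only for $p\le q$, because the vector $h$ in Section 6 need not be monotone when $q<p$. In addition, our sharpness arguments use large populations, and stronger guarantees may hold when the number of recipients is fixed.
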